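\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\K{\mathcal{K}}\def\B{\mathcal{B}}
\def\x{\mathbf{x}}\def\w{\mathbf{w}}\def\g{\mathbf{g}}\def\z{\mathbf{z}}
\def\s{\mathbf{s}}\def\uu{\mathbf{u}}\def\q{\mathbf{q}}\def\h{\mathbf{h}}
\def\nn{\mathbf{n}}\def\Y{\mathbf{Y}}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Joint Regret of Distributed Online Learning\\ on Every Bandwidth-Limited Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
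\maketitle

\begin{abstract}
In distributed online learning with joint regret, an adversary activates one agent of a network per round, and each link carries only $b$ bits per round. For diameter $D$, dimension $d$ and horizon $T$, the best known worst-case bound is $\tilde O(\sqrt{(D+dD^2/b)T})$. We determine the minimax regret against an adaptive adversary on every connected graph, up to factors that are polylogarithmic in $d$ and the number of agents $n$, and independent of $T$. It is $\min\{T,\sqrt{\kappa T}\}$, where $\kappa\le\min\{n,D+\lceil d/b\rceil\}$ is the value of a linear program that covers the graph by shallow trees. Our algorithm is deterministic, works with one-bit links, and has a comparator-adaptive variant. It communicates compressed differences of an unprojected dual variable, so messages can be added in transit and each coordinate can use its own trees. Our lower bound holds for arbitrary protocols. It converts the dual of the linear program into a sequence of agents that learn little about the gradients shown to their predecessors.
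\end{abstract}

\section{Introduction}
We study distributed online convex optimization with joint regret and limited bandwidth, a problem formulated by \citet{vdH}. There are $n$ agents on the vertices of a graph with diameter $D$. In round $t$, an adversary activates an agent $i_t$, which plays a decision $\x_t$ in a convex set $\K\subseteq\R^d$ and observes a subgradient of a convex loss $f_t$. Every agent may then send $b$ bits to each neighbor. The agents cooperate to minimize the joint regret
\[
R_T(\uu)=\sum_{t=1}^T\big(f_t(\x_t)-f_t(\uu)\big).
\]

With unlimited bandwidth, every gradient reaches every agent within $D$ rounds, and the regret is of order $\sqrt{DT}$. For finite $b$, \citet{vdH} encode each gradient once and forward it through the graph. Since $D$ gradients may be in transit together, each gets about $b/D$ bits. Their methods therefore need about $dD$ bits per round to recover the $\sqrt{DT}$ rate. Their compression schemes are nearly optimal within this forwarding framework. To our knowledge, the best regret over all protocols has remained unknown, even on a star or a grid.

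Our starting point is an idea that \citet{Zhou} developed for a different problem, in which all learners act in every round and average by gossip. They apply compression to the dual variable of follow-the-regularized-leader (FTRL). This variable is a plain sum of gradients. Its error can thus be controlled by compressing differences from a replica that is kept from block to block, and the projection onto $\K$ plays no part in that error.

For joint regret, this idea has two further consequences. First, contributions of different agents can be added in transit, so a link need not be divided among $D$ gradients. Second, nothing in the communication couples the coordinates, so each coordinate can use its own grouping of the agents and its own routes. Optimizing these choices is a linear program, whose value we denote by $\kappa$. We obtain a deterministic algorithm with regret $\tilde O(\sqrt{\kappa T})$.\footnote{The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ suppress logarithmic factors, which our theorems state explicitly.} In particular, $\lceil d/D\rceil$ bits per round suffice for regret $\tilde O(\sqrt{DT})$ on any graph.

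Our main technical result is that no protocol does substantially better on any graph. The characterization differs from the time needed to average a vector. For example, on two cliques of size $n/2\ge d$ joined by a one-bit link, averaging takes $\Omega(d)$ rounds, whereas $\kappa=O(1)$. Table~\ref{tab} compares our results with the earlier ones.

\begin{table}[t]
\centering
\caption{Worst-case joint regret for gradients and comparators of norm at most one. The last column gives the bandwidth at which the bound becomes $\tilde O(\sqrt{DT})$ on all graphs.}
\label{tab}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llcc}
\toprule
Reference & Protocol & Regret & Bits\\
\midrule
\citet{vdH} & deterministic & $\tilde O(\sqrt{DT}+2^{-b/(dD)}T)$ & $\tilde O(dD)$\\
\citet{vdH} & randomized & $\tilde O(\sqrt{(D+dD^2/b)T})$ & $\tilde O(dD)$\\
\midrule
Theorems~\ref{thm:upper} and \ref{thm:adaptive} & deterministic & $\tilde O(\sqrt{\kappa T})$, \ $\kappa\le D+\lceil d/b\rceil$ & $\lceil d/D\rceil$\\
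Theorem~\ref{thm:lower} & arbitrary & $\tilde\Omega(\min\{T,\sqrt{\kappa T}\})$ & --\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
We review work on joint regret, on compression, and on computation in bandwidth-limited networks.

\subsection{Joint regret}
\citet{CCM} study agents that share feedback only with their neighbors, and \citet{Hsieh} analyze dual averaging when different agents receive feedback with different delays. Neither restricts the length of messages. The closest work is that of \citet{vdH}. Besides the bounds in Table~\ref{tab}, they give guarantees that adapt to the observed gradients and to the best partition of the graph in a given collection. Those refinements are outside the scope of our minimax analysis. A separate line of work limits the total communication with a coordinator, rather than the rate of each link \citep{Kanade,WZ}.

\subsection{Compressed communication}
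Carrying the compression error forward goes back at least to \citet{Seide} in machine learning, and the replica form that we use is that of Choco-Gossip \citep{Choco}. Averaging dual variables over a network is due to \citet{Duchi}. \citet{Zhou} combine the two for decentralized online convex optimization. Related results include those of \citet{YangA,YangC} for gossip networks and of \citet{YangB} for a central server. In these papers every learner has a loss in every round, and the channel is a given contractive compressor. Their lower bounds use a particular compressor and do not apply to agents that encode $b$ bits freely. The lower bounds of \citet{Mayekar} and \citet{Acharya} count bits, but require each gradient to be encoded separately.

\subsection{Bandwidth-limited networks}
\citet{Chatto} relate the round complexity of several functions to packings of shallow Steiner trees. \citet{HWZ20,HWZ21} prove graph-specific lower bounds using \emph{moving cuts}, which generalize an argument of \citet{DasSarma}. We use their moving-cut argument. In those problems, the input specifies which vertices must exchange information. Learning agents may instead split into groups at a cost in regret, and the groups can have very different sizes. A lower bound must rule out all such groupings at once.

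\section{Main results}
We state the assumptions, present two algorithms, and then give the lower bound. All proofs are in the appendix.

\subsection{Assumptions}
\begin{assumption}\label{as:net}
The graph $\mathcal G=(V,E)$ is undirected, connected and known to all agents, and $n=|V|\ge2$. At the end of each round, the agents simultaneously send a message of at most $b$ bits to each neighbor, where $b\ge1$ is an integer. Local memory and computation are unrestricted.
\end{assumption}

\begin{assumption}\label{as:loss}
The set $\K\subseteq\R^d$ is nonempty, closed and convex, and each $f_t$ is convex. After playing $\x_t$, agent $i_t$ alone observes a subgradient $\nabla_t$ of $f_t$ at $\x_t$, with $\|\nabla_t\|\le G$.
\end{assumption}

\begin{assumption}\label{as:adv}
The agents may draw fresh private or shared random bits in every round. The adversary chooses $i_t$ and $f_t$ knowing everything that happened before round $t$, but not the random bits of round $t$ or later.
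\end{assumption}

\textbf{Remark.} Our algorithms are deterministic, so Assumption~\ref{as:adv} matters only for the lower bound. All norms are Euclidean, and $\B$ is the unit ball. Throughout,
\[
m=d/b,\qquad \lambda=\lceil\log_2(4nd)\rceil,\qquad \Lambda=\lceil\log_2(2n)\rceil .
\]

\subsection{Algorithm for a known comparator norm}
A \emph{cluster} is a pair $(F,r)$, where $r$ is a positive integer and $F$ is a rooted subtree of $\mathcal G$ of depth at most $r$. A single vertex is allowed. If the agents of $F$ add up one coordinate about every $r$ rounds, that coordinate is delayed by about $r$ rounds and uses about $1/r$ words per round on each edge of $F$. The delays of separately learning groups will add up in the regret. This suggests the following definition, in which $\pi_{F,r}$ represents the fraction of coordinates that use $(F,r)$.

\begin{definition}
The \emph{tree cover cost} $\kappa=\kappa(\mathcal G,m)$ is the value of the linear program
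\begin{equation}\label{eq:lp}
\min_{\pi\ge0}\sum_{(F,r)}r\,\pi_{F,r}
\quad\text{s.t.}\quad
\sum_{(F,r):\,v\in F}\pi_{F,r}\ge1\ \ \forall v\in V,
\qquad
\sum_{(F,r):\,e\in F}\frac mr\,\pi_{F,r}\le1\ \ \forall e\in E,
\end{equation}
where the sums range over clusters with $r\le n$.
\end{definition}

To turn a solution into a protocol, divide time into \emph{slots} of $S=36\lambda^2$ rounds. A \emph{word} has $6\lambda$ bits, so one slot carries $6\lambda b$ words in each direction of an edge. A \emph{task} $(j,F,r,o)$ consists of a coordinate $j$, a cluster $(F,r)$, and an offset $o\in\{0,\dots,2r-1\}$. It waits for $o$ slots and then repeats a \emph{cycle} of $2r$ slots. In each cycle it sends one word in each direction of each edge of $F$, at the times given in Algorithm~\ref{alg:agg}. The next lemma follows from randomized rounding and the random delays of \citet{LMR}.

\begin{lemma}\label{lem:schedule}
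There is a list of tasks, in each of which $r<2n$ is a power of two, such that:
\begin{enumerate}
\item[(i)] for each coordinate, the trees of its tasks cover $V$;
\item[(ii)] for each coordinate, the values $r$ of its tasks sum to at most $24\lambda\kappa$;
\item[(iii)] in each slot, at most $6\lambda b-1$ words are sent in each direction of each edge.
\end{enumerate}
\end{lemma}

The list is fixed in advance, so words need no headers. For each agent $v$ and coordinate $j$, choose one task of $j$ whose tree contains $v$. Call it the \emph{home} of $(v,j)$, and write $r(v,j)$ for its value of $r$. In other tasks, $v$ only relays.

Agent $v$ stores three vectors. The first is the sum $\z_v$ of its own gradients, modified as in \eqref{eq:surrogate} below. The second is a replica $\hat\z_v$, which records how much of $\z_v$ has been reported. The third is the pooled dual variable $\s_v$. Algorithm~\ref{alg:agg} updates the last two, with quantization step $\delta=G/(n\sqrt d)$.

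\begin{algorithm}[t]
\caption{Compressed aggregation: one cycle of task $(j,F,r,o)$, at an agent $v$ of depth $h$}
\label{alg:agg}
\begin{algorithmic}[1]
\STATE Number the slots of the cycle $0,\dots,2r-1$, and wait for the start of slot $r-h$
\STATE If this task is the home of $(v,j)$, set $q=\lfloor(z_{v,j}-\hat z_{v,j})/\delta\rfloor$ and $\hat z_{v,j}\leftarrow\hat z_{v,j}+\delta q$; otherwise set $q=0$
\STATE Add the words received from the children to $q$
\STATE If $h\ge1$, send the result to the parent in slot $r-h$; if $h=0$, call the result $Q$
\STATE In slot $r+h$, send the root's total $Q$ to the children, if there are any
\STATE At the end of the cycle, if this task is the home of $(v,j)$, set $s_{v,j}\leftarrow s_{v,j}+\delta Q$
\end{algorithmic}
\end{algorithm}

The active agent forms the unconstrained FTRL point $\w_t$ from $\s_{i_t}$ and plays its projection $\x_t$ onto $\K$. Agents with different homes may hold very different dual variables, so we cannot compare all of them with a single projected leader. We handle this with the constraint reduction of \citet{CO}, in the form given by \citet{Cutkosky}. When $\w_t\ne\x_t$, let $\nn_t=(\w_t-\x_t)/\|\w_t-\x_t\|$. The agent records
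\begin{equation}\label{eq:surrogate}
\g_t=\begin{cases}
\nabla_t,&\text{if }\langle\nabla_t,\w_t-\x_t\rangle\ge0,\\
\nabla_t-\langle\nabla_t,\nn_t\rangle\nn_t,&\text{otherwise.}
\end{cases}
\end{equation}
This step is local, and $\|\g_t\|\le G$. Algorithm~\ref{alg:main}, which we call tree-cover FTRL (TC-FTRL), puts the pieces together.

\begin{algorithm}[t]
\caption{TC-FTRL}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\eta$ and the tasks of Lemma~\ref{lem:schedule}
\STATE Set $\z_v=\hat\z_v=\s_v=\mathbf 0$ for all $v$, and run all tasks in the background by Algorithm~\ref{alg:agg}
\FOR{$t=1,\dots,T$, at the active agent $v=i_t$}
\STATE Set $w_{t,j}=-\eta\, s_{v,j}/r(v,j)$ for every $j\in[d]$
\STATE Play the projection $\x_t$ of $\w_t$ onto $\K$, and observe $\nabla_t$
\STATE Compute $\g_t$ by \eqref{eq:surrogate}, and set $\z_v\leftarrow\z_v+\g_t$
\ENDFOR
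\end{algorithmic}
\end{algorithm}

Because the replica is never reset, the quantization error does not grow with time.

\begin{lemma}\label{lem:error}
Every integer sent by Algorithm~\ref{alg:agg} fits in one word. Moreover, fix a task $(j,F,r,o)$, let $C$ be the set of agents $v$ for which it is the home of $(v,j)$, and let $\mathcal T=\{t:i_t\in C\}$. At the start of any round $t$, every $v\in C$ has
\[
\Big|s_{v,j}-\sum_{\tau\in\mathcal T,\ \tau<t}g_{\tau,j}\Big|
\le n\delta+\sum_{\tau\in\mathcal T,\ t-4rS\le\tau<t}|g_{\tau,j}|.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:net} and \ref{as:loss}, for every $\uu\in\K$, Algorithm~\ref{alg:main} satisfies
\[
R_T(\uu)\le\frac{12\lambda\kappa\|\uu\|^2}{\eta}+180\lambda^2\eta G^2T.
\]
With $\eta=(U/G)\sqrt{\kappa/(15\lambda T)}$, it satisfies $R_T(\uu)\le93GU\sqrt{\lambda^3\kappa T}$ whenever $\|\uu\|\le U$.
\end{theorem}

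\textbf{Remark.} The proof works for any feasible solution of \eqref{eq:lp}, with $\kappa$ replaced by its cost. One breadth-first spanning tree with $r=\max\{D,\lceil m\rceil\}$, or the $n$ single vertices if that is cheaper, already gives regret $\tilde O(GU\sqrt{\min\{n,D+d/b\}T})$. With one tree, an agent sends identical words to all its children. By doubling the slot length, this last bound therefore also holds when each agent must broadcast one common message to its neighbors.

\subsection{Algorithm for an unknown comparator norm}
The bounds of \citet{vdH} scale with $\|\uu\|$ without knowing it. We obtain the same property for $\K=\R^d$ by learning a direction and a magnitude separately \citep{CO}. Algorithm~\ref{alg:main} is run on $\B$ with $U=1$ and the losses $\langle\nabla_t,\cdot\rangle$, and produces a direction $\x'_t$. The agent plays $\x_t=a_t\x_t'$.

The dual variable for the magnitude is $\theta_t=\sum_{\tau<t}c_\tau$, where $c_\tau=-\langle\nabla_\tau,\x'_\tau\rangle/G\in[-1,1]$. We aggregate the numbers $Gc_\tau$ by one extra task, which is a home for every agent. It uses a breadth-first spanning tree and the power of two $r\in[D,2D)$, and fits in the spare word left by Lemma~\ref{lem:schedule}(iii). By Lemma~\ref{lem:error}, the active agent has an estimate $\hat\theta_t$ with
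\begin{equation}\label{eq:theta}
|\hat\theta_t-\theta_t|\le1+8DS\le\Delta:=9DS.
\end{equation}
Following \citet{Squint} and \citet{vdH}, we mix exponential potentials. For a parameter $\epsilon>0$, let
\[
a_t=\frac\epsilon G\sum_{k=1}^{\lceil\log_2(2T)\rceil}2^{-k}\gamma_k\exp\big(\gamma_k\hat\theta_t-5\gamma_k^2\Delta(t-1)\big),
\qquad \gamma_k=\frac{2^{-k}}{2\Delta}.
\]

\begin{theorem}\label{thm:adaptive}
Under Assumptions~\ref{as:net} and \ref{as:loss} with $\K=\R^d$, this algorithm satisfies
\[
R_T(\uu)\le\epsilon+O\Big(G\|\uu\|\big(\sqrt{\lambda^2(\lambda+\ell)\kappa T}+\lambda^2\kappa\ell\big)\Big)
\]
for all $\uu\in\R^d$, where $\ell=\ln(e+G\|\uu\|(T+\Delta)/\epsilon)$.
\end{theorem}

\subsection{Lower bound}
For $p:E\to\mathbb Z_{\ge0}$, let $\dist_{1+p}$ be the shortest-path distance when edge $e$ has length $1+p(e)$, and let $|p|=\sum_ep(e)$. Such a function is a moving cut in the sense of \citet{HWZ20}. Our adversary repeatedly activates a sequence of the following kind.

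\begin{definition}
Agents $v_1,\dots,v_L$ form a \emph{blind sequence} if for each $t\in[L]$ there is $p_t:E\to\mathbb Z_{\ge0}$ with $|p_t|\le m/32$ and $\dist_{1+p_t}(v_\tau,v_t)>t-\tau$ for all $\tau<t$.
\end{definition}

When these agents are activated in order, each has received at most $d/16$ bits about the gradients of its predecessors. The following lemma is the core of the paper. It says that if no cheap tree cover exists, then a long blind sequence does.

\begin{lemma}\label{lem:blind}
Every connected graph has a blind sequence of length $\Omega(\kappa/\Lambda^6)$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Under Assumptions~\ref{as:net}--\ref{as:adv}, suppose that $U\B\subseteq\K$. For every algorithm whose decisions have finite expectation, there is an adversary with linear losses such that
\[
\E\Big[\max_{\|\uu\|\le U}R_T(\uu)\Big]=\Omega\Big(GU\min\Big\{T,\frac{\sqrt{\kappa T}}{\Lambda^3}\Big\}\Big).
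\]
For a deterministic algorithm, a fixed sequence of activations and losses suffices.
\end{theorem}

Let $\mathcal R_T^*$ be the infimum over algorithms of the supremum over adversaries of $\E[\max_{\uu\in\K}R_T(\uu)]$, for $\K=U\B$.

\begin{corollary}\label{cor:minimax}
There is a universal constant $c>0$ such that, under Assumptions~\ref{as:net}--\ref{as:adv}, for every graph and all $d,b,T\ge1$,
\[
c\,\min\{T,\Lambda^{-3}\sqrt{\kappa T}\}\ \le\ \frac{\mathcal R^*_T}{GU}\ \le\ \min\{2T,\,93\lambda^{3/2}\sqrt{\kappa T}\}.
\]
\end{corollary}

\textbf{Remark.} The lower bound places no restriction on the content of messages. Thus network coding, nonlinear encoding and randomization can improve on TC-FTRL by at most a polylogarithmic factor under Assumption~\ref{as:adv}.

\section{Examples}
The tree cover cost has a closed form on many networks. Let $\bar k=2|E|/n$ be the average degree.

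\begin{lemma}\label{lem:kappa}
Every connected graph satisfies
\[
\max\Big\{\frac{D+1}3,\ \frac14\min\Big\{n,\frac{m}{8\bar k}\Big\}\Big\}\le\kappa\le\min\{n,D+\lceil m\rceil\}.
\]
If the graph is edge-transitive, then also $\kappa\le D+\lceil2m/\bar k\rceil$.
\end{lemma}

\begin{corollary}\label{cor:examples}
We have $\mathcal R^*_T=\tilde\Theta(GU\min\{T,\sqrt{\kappa T}\})$, where
\begin{enumerate}
\item[(i)] $\kappa=\Theta(\min\{n,D+d/b\})$ on trees, planar graphs, and all graphs of bounded average degree;
\item[(ii)] $\kappa=\Theta(\min\{n,\log n+d/(b\log n)\})$ on the hypercube;
\item[(iii)] $\kappa=\Theta(\min\{n,1+d/(bn)\})$ on the complete graph, and on two cliques of size $n/2$ joined by one edge.
\end{enumerate}
\end{corollary}

On a $\sqrt n\times\sqrt n$ grid with $T\ge n$, for instance, there are three regimes up to logarithmic factors. Communication is useless when $b\le d/n$. The regret is $GU\sqrt{dT/b}$ when $d/n\le b\le d/\sqrt n$. Bandwidth beyond $d/\sqrt n$ brings no further gain.

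\section{Conclusion and future work}
We have characterized the minimax joint regret on every bandwidth-limited network by one linear program, up to polylogarithmic factors in $n$ and $d$. Compressing the unprojected dual variable turns any primal solution into an algorithm, and an optimal dual solution yields an adversary.

Three questions remain. We have not optimized the logarithmic factors. The program \eqref{eq:lp} has exponentially many variables, and we do not give an efficient method for solving it on general graphs. Finally, our lower bound does not cover randomized algorithms facing an oblivious adversary, for which the dependence on $b$ may be better.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
We first check that
\begin{equation}\label{eq:reduction}
f_t(\x_t)-f_t(\uu)\le\langle\nabla_t,\x_t-\uu\rangle\le\langle\g_t,\w_t-\uu\rangle .
\end{equation}
The first inequality is convexity. The second is immediate in the first case of \eqref{eq:surrogate}. In the other case $\g_t\perp\nn_t$, so
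\[
\langle\g_t,\w_t-\uu\rangle=\langle\g_t,\x_t-\uu\rangle
=\langle\nabla_t,\x_t-\uu\rangle-\langle\nabla_t,\nn_t\rangle\langle\nn_t,\x_t-\uu\rangle .
\]
Here $\langle\nabla_t,\nn_t\rangle<0$, and $\langle\nn_t,\x_t-\uu\rangle\ge0$ because $\x_t$ is the projection of $\w_t$. This proves \eqref{eq:reduction}.

Fix a task $(j,F,r,o)$, with $\mathcal T$ as in Lemma~\ref{lem:error}. Put $Z_t=\sum_{\tau\in\mathcal T,\tau<t}g_{\tau,j}$ and $W=\sum_{t\in\mathcal T}g_{t,j}^2$. With the exact dual variable, we would have
\begin{equation}\label{eq:ideal}
\sum_{t\in\mathcal T}g_{t,j}\Big(-\frac\eta rZ_t-u_j\Big)
=\frac{\eta}{2r}\big(W-Z_{T+1}^2\big)-u_jZ_{T+1}
\le\frac{ru_j^2}{2\eta}+\frac\eta2W .
\end{equation}
By Lemma~\ref{lem:error} and $|g_{t,j}g_{\tau,j}|\le(g_{t,j}^2+g_{\tau,j}^2)/2$, the error in the dual variable costs at most
\begin{equation}\label{eq:errcost}
\sum_{t\in\mathcal T}|g_{t,j}|\,\Big|w_{t,j}+\frac\eta rZ_t\Big|
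\le\frac\eta r\Big(n\delta\sum_{t\in\mathcal T}|g_{t,j}|+4rSW\Big)
\le\eta n\delta\sum_{t\in\mathcal T}|g_{t,j}|+4\eta SW .
\end{equation}
For each $j$, the sets $\mathcal T$ of its tasks partition $[T]$. We sum \eqref{eq:ideal} and \eqref{eq:errcost} over all tasks, and use Lemma~\ref{lem:schedule}(ii) and $n\delta\|\g_t\|_1\le G^2$. Together with \eqref{eq:reduction}, this gives
\[
R_T(\uu)\le\frac{12\lambda\kappa\|\uu\|^2}\eta+\Big(\frac32+4S\Big)\eta G^2T .
\]
Since $3/2+4S\le180\lambda^2$, the first claim follows. The second follows from $2\sqrt{12\cdot180}<93$.

\section{Proof of Theorem~\ref{thm:adaptive}}
Let $\Phi_k(t)=\exp(\gamma_k\theta_t-5\gamma_k^2\Delta(t-1))$. Fix $k$, write $\gamma=\gamma_k$, and put $\xi=\gamma c_t-2\gamma^2\Delta$. Since $\gamma\Delta\le1/4$, we have $|\xi|\le3\gamma/2\le1/2$, and hence $\ln(1+\xi)\ge\xi-\xi^2\ge\gamma c_t-5\gamma^2\Delta$. By \eqref{eq:theta}, we also have $|e^{\gamma(\hat\theta_t-\theta_t)}-1|\le2\gamma\Delta$. Therefore
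\[
\Phi_k(t+1)-\Phi_k(t)\le\xi\,\Phi_k(t)\le\gamma c_t\,e^{\gamma(\hat\theta_t-\theta_t)}\Phi_k(t).
\]
Multiply by $\epsilon2^{-k}$ and sum over $t$ and $k$. As the potentials are positive and start at one, every $k$ satisfies
\begin{equation}\label{eq:wealth}
G\sum_{t=1}^Ta_tc_t\ge\epsilon2^{-k}\Phi_k(T+1)-\epsilon .
\end{equation}
In particular, $R_T(\mathbf 0)\le-G\sum_ta_tc_t\le\epsilon$. Now let $U=\|\uu\|>0$. By convexity,
\begin{equation}\label{eq:split}
R_T(\uu)\le\Big(GU\theta_{T+1}-G\sum_ta_tc_t\Big)+U\sum_t\langle\nabla_t,\x'_t-\uu/U\rangle .
\end{equation}
Theorem~\ref{thm:upper} bounds the last term by $93GU\sqrt{\lambda^3\kappa T}$.

For the first term, let $\gamma^*=\min\{1/(4\Delta),\sqrt{\ell/(\Delta T)}\}$. The grid contains some $\gamma=\gamma_k\in(\gamma^*/2,\gamma^*]$. We apply \eqref{eq:wealth} and the inequality $Az-Be^z\le A\ln(A/B)$, with $A=GU/\gamma$, $B=\epsilon2^{-k}$ and $z=\gamma\theta_{T+1}-5\gamma^2\Delta T$. This bounds the first term by
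\[
\epsilon+\frac{GU}\gamma\ln\frac{GU}{\epsilon2^{-k}\gamma}+5GU\gamma\Delta T .
\]
Since $2^{-k}\gamma=2\Delta\gamma^2\ge1/(32(T+\Delta))$, the logarithm is at most $5\ell$. The expression is thus at most $\epsilon+GU(40\Delta\ell+15\sqrt{\Delta T\ell})$. Finally, $D\le3\kappa$ by Lemma~\ref{lem:kappa}, so $\Delta=O(\lambda^2\kappa)$.

\section{Proof of Theorem~\ref{thm:lower}}
The \emph{state} of an agent is everything it has observed, including its random bits. We first adapt the moving-cut argument of \citet{HWZ20} to inputs that arrive over time.

\begin{lemma}\label{lem:cut}
Suppose a blind sequence $v_1,\dots,v_L$ is activated in rounds $1,\dots,L$ of a block. Fix the states of all agents at the start of the block and all their random bits during it. As the losses of the block vary, the state of $v_t$ at the start of round $t$ takes at most $2^{2b|p_t|}\le2^{d/16}$ values.
\end{lemma}

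\begin{proof}
Let $\phi(v)=\dist_{1+p_t}(v,v_t)$. Call the message from $u$ to $v$ in round $\tau<t$ \emph{crossing} if $\phi(v)<t-\tau<\phi(u)$. The endpoints of an edge $e$ differ in $\phi$ by at most $1+p_t(e)$, so $e$ carries at most $p_t(e)$ crossing messages. Each message has fewer than $2^{b+1}\le2^{2b}$ possible values.

We claim that the crossing messages determine the state, at the start of round $\tau\le t$, of every $v$ with $\phi(v)\le t-\tau$. This is clear for $\tau=1$. Suppose it holds for some $\tau<t$, and let $\phi(v)\le t-\tau-1$. No agent $u$ with $\phi(u)\le t-\tau$ is active in round $\tau$, because $\phi(v_\tau)>t-\tau$. Hence $v$ sees no loss in this round, and the messages from such neighbors $u$ are determined. All other messages to $v$ are crossing. This proves the claim, and $\tau=t$ gives the lemma.
\end{proof}

A prefix of a blind sequence is blind. By Lemma~\ref{lem:blind}, we may thus take one of length $L\le T$ with $L=\Omega(\min\{T,\kappa/\Lambda^6\})$. The adversary activates it in each of $N=\lfloor T/L\rfloor$ blocks and gives zero losses afterwards. The losses are $f_t(\x)=G\langle\g_t,\x\rangle$ with $\|\g_t\|\le1$. We will ensure that
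\begin{equation}\label{eq:goal}
\E\langle\g_t,\x_t\rangle=0\ \text{ for all }t,
\qquad
\E\Big\|\sum_t\g_t\Big\|\ge\frac{L\sqrt N}2 .
\end{equation}
The expected regret is then at least $GUL\sqrt N/2\ge GU\sqrt{LT/8}$, as required. For a deterministic algorithm, some outcome of the adversary's randomness attains this bound.

\paragraph{The case $d<32$.} Here $|p_t|<1$, so every $p_t$ vanishes. As in the lower bound for delayed prediction \citep{WO}, draw a uniform sign $\sigma$ for each block and use $\g_t=\sigma\mathbf e_1$ throughout it. By Lemma~\ref{lem:cut}, each decision in the block is independent of $\sigma$. Khintchine's inequality gives $\E\|\sum_t\g_t\|\ge L\sqrt{N/2}$, so \eqref{eq:goal} holds.

\paragraph{The case $d\ge32$.} We use a blockwise version of the orthogonal adversary of \citet{ABRT}. At the start of a block, choose a subspace $\mathcal H$ of dimension $d-1$ orthogonal to the sum of all earlier $\g_t$. Draw $\q$ uniformly from its unit sphere.

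In round $t$, let $\bar\x_t$ be the mean of $\x_t$ over the random bits of that round. It is a function of the state of the active agent, and the adversary knows it. Let $\h_t$ be the normalized projection of $\bar\x_t$ onto $\mathcal H$, or zero if this projection vanishes. Set
\[
\g_t=\q-\langle\q,\h_t\rangle\h_t .
\]
Then $\g_t\in\mathcal H$, $\|\g_t\|\le1$ and $\langle\g_t,\bar\x_t\rangle=0$. This gives the first part of \eqref{eq:goal}.

Condition on the history before the block and on the agents' random bits in the block. The vector $\q$ is still uniform. By Lemma~\ref{lem:cut}, $\h_t$ belongs to a fixed set of at most $2^{d/16}$ vectors. For a fixed unit vector $\h\in\mathcal H$ and an independent chi-squared variable $\chi$ with $d-1$ degrees of freedom, $\chi\langle\q,\h\rangle^2$ is the square of a standard Gaussian. Jensen's inequality therefore gives
\[
\E\exp\big((d-1)\langle\q,\h\rangle^2/4\big)\le\E\exp\big(\chi\langle\q,\h\rangle^2/4\big)=\sqrt2 .
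\]
Summing over the possible values of $\h_t$ and applying Jensen's inequality again, we get
\[
\E\langle\q,\h_t\rangle^2\le\frac4{d-1}\ln\big(\sqrt2\cdot2^{d/16}\big)\le\frac12 .
\]
Let $\Y_i$ be the sum of the $\g_t$ in block $i$. Since $\langle\g_t,\q\rangle=1-\langle\q,\h_t\rangle^2$, we have $\E\|\Y_i\|\ge L/2$. Each $\Y_i$ is orthogonal to the sum of the earlier ones, so
\[
\Big\|\sum_t\g_t\Big\|=\Big(\sum_{i=1}^N\|\Y_i\|^2\Big)^{1/2}\ge\frac1{\sqrt N}\sum_{i=1}^N\|\Y_i\| .
\]
Taking expectations completes the proof of \eqref{eq:goal}.

\section{Proof of Lemma~\ref{lem:blind}}
The program \eqref{eq:lp} is feasible, using single vertices, and $\kappa\ge1$. By linear programming duality, there are vertex masses $\mu\ge0$ and edge prices $y\ge0$ such that $\mu(V)-y(E)=\kappa$ and
\begin{equation}\label{eq:dual}
\mu(F)\le R+\frac mR\,y(F)
\end{equation}
for every cluster $(F,R)$ with $R\le n$. Here $\mu(F)$ is summed over the vertices of $F$ and $y(F)$ over its edges. Single vertices give $\mu(v)\le1$, so \eqref{eq:dual} also holds for $R>n$. With $M=\mu(V)$, we have
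\[
1\le\kappa\le M\le n,\qquad y(E)\le M .
\]
Let $V^+=\{v:\mu(v)\ge1/(4n)\}$, so that $\mu(V^+)\ge3M/4$. Define
\[
\beta=\frac1{32\Lambda},\qquad J=2\Lambda,\qquad H=130\Lambda^2,\qquad K_1=\frac{24JH}{\beta^2},\qquad K=\frac{6K_1}\beta=O(\Lambda^6).
\]
We use the following decomposition at each time scale.

\begin{lemma}\label{lem:cells}
For every integer $r\ge1$ with $Kr\le n$, there are disjoint subsets of $V^+$, called cells, such that:
\begin{enumerate}
\item[(i)] the vertices of $V^+$ outside all cells have mass at most $2\beta M$;
\item[(ii)] each cell has mass at most $Kr$;
\item[(iii)] for each cell $A$ there is $p_A:E\to\mathbb Z_{\ge0}$ with $|p_A|\le\beta m$ and $\dist_{1+p_A}(A,A')>r$ for every other cell $A'$.
\end{enumerate}
\end{lemma}

If $M<4K$, a single vertex is a blind sequence of length at least $\kappa/(4K)$. Otherwise, let $L$ be the largest power of two not exceeding $M/(4K)$, so that $L\ge\kappa/(8K)$. Apply Lemma~\ref{lem:cells} at each scale $r\in\{1,2,4,\dots,L\}$. There are at most $\Lambda$ scales. Hence the set $V^*$ of vertices that lie in a cell at every scale has
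\[
\mu(V^*)\ge3M/4-2\beta\Lambda M\ge M/2 .
\]

We order $V^*$ hierarchically, in the spirit of the ultrametric constructions of \citet{MN}. Number the cells at each scale, and sort $V^*$ lexicographically by cell numbers, starting with the largest scale. In this order, assign to the vertices consecutive half-open intervals of lengths $\mu(v)$, starting at $0$. For $t\in[L]$, let $v_t$ be the vertex whose interval contains $2K(t-1)$. It exists because $2K(L-1)<M/2$.

Let $\tau<t$, and suppose $v_\tau$ and $v_t$ share a cell at some scale $r$ and at all larger scales. Every vertex between them in the order then lies in the same cell at scale $r$. By (ii),
\begin{equation}\label{eq:gap}
2K(t-\tau)\le Kr,\qquad\text{that is,}\qquad t-\tau\le r/2 .
\end{equation}
This is impossible for $r=1$. So there is a largest scale $r'$ at which $v_\tau$ and $v_t$ lie in different cells. If $r'<L$, then \eqref{eq:gap} with $r=2r'$ gives $t-\tau\le r'$. If $r'=L$, the same inequality is trivial.

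Let $p_t$ be the sum of the functions $p_A$ over the cells containing $v_t$, one for each scale. Then $|p_t|\le\Lambda\beta m=m/32$, and (iii) gives $\dist_{1+p_t}(v_\tau,v_t)>r'\ge t-\tau$. Thus $v_1,\dots,v_L$ is a blind sequence.

\section{Proof of Lemma~\ref{lem:cells}}
Define $\nu(v)=\mu(v)+\sum_{e\ni v}y(e)$, so that $\nu(V)\le3M$. For $i=0,\dots,J$, let $\alpha_i=2^{i-J}Kr$ and give edge $e$ the length
\[
\ell_i(e)=1+\beta m\,y(e)/\alpha_i .
\]
Let $\dist_i$ be the resulting distance, which is nonincreasing in $i$. Let $B_i(v)=\{u:\dist_i(u,v)\le Hr\}$. Call $v$ \emph{light} if $\nu(B_i(v))\le\alpha_i$ for some $i\in\{1,\dots,J\}$, and fix one such $i$ as its \emph{level}. Call $v$ \emph{heavy} otherwise.

\paragraph{Step 1: Heavy vertices have little mass.}
We cover the heavy vertices by a few cheap trees and apply \eqref{eq:dual}. The price of the trees is charged to disjoint balls, as in the analysis of greedy Steiner trees \citep{IW}.

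Let $X_0$ be the set of heavy vertices. For $i=1,\dots,J$, let $X_i$ be a maximal subset of $X_{i-1}$ whose pairwise $\dist_i$-distances exceed $2Hr$. The balls $B_i(v)$ with $v\in X_i$ are disjoint, and each has $\nu$-measure greater than $\alpha_i$. Hence
\begin{equation}\label{eq:net}
|X_i|\le3M/\alpha_i .
\end{equation}
This also holds for $i=0$, because $\alpha_0\le n/(4n^2)$ and $M\ge1$.

By maximality, each $v\in X_{i-1}$ can be joined to a \emph{parent} in $X_i$ by a path of $\ell_i$-length at most $2Hr$. Such a path has at most $2Hr$ edges and price at most $2Hr\alpha_i/(\beta m)$. By \eqref{eq:net}, all these paths together have price at most
\[
\sum_{i=1}^J\frac{3M}{\alpha_{i-1}}\cdot\frac{2Hr\alpha_i}{\beta m}=\frac{12JHrM}{\beta m}.
\]
For $v\in X_J$, take the union of the paths whose chain of parents ends at $v$, and let $F_v$ be a breadth-first tree of this union, rooted at $v$. The trees $F_v$ cover $X_0$ and have depth at most $2JHr\le K_1r$. Each path is assigned to exactly one root, so the sum of their prices obeys the bound above. Applying \eqref{eq:dual} to each tree with $R=K_1r$ gives
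\[
\mu(X_0)\le\frac{3M}{Kr}\cdot K_1r+\frac m{K_1r}\cdot\frac{12JHrM}{\beta m}
=\frac{\beta M}2+\frac{\beta M}2=\beta M .
\]

\paragraph{Step 2: Forming the cells.}
We use region growing \citep{Awerbuch}. Let $P$ initially be the set of light vertices in $V^+$. While $P$ is nonempty, choose $v\in P$ of largest level, say $i$, and put
\[
N_k=\{u\in P:\dist_i(u,v)\le2rk\},\qquad k=0,1,2,\dots
\]
Take the smallest $k$ with $\mu(N_{k+1})\le(1+\beta)\mu(N_k)$. Declare $A=N_k$ a cell with center $v$ and level $i$, and remove $N_{k+1}$ from $P$.

Since $\mu(N_0)\ge1/(4n)$ and $\mu(N_k)\le n$, we have $(1+\beta)^k\le4n^2\le2^{2\Lambda}$. Using $\log_2(1+\beta)\ge\beta$, we get $k\le64\Lambda^2$, and so
\begin{equation}\label{eq:radius}
2r(k+1)\le Hr .
\end{equation}
Thus $A\subseteq B_i(v)$ and $\mu(A)\le\nu(B_i(v))\le\alpha_i\le Kr$, which proves (ii). The vertices discarded along with $A$ have mass at most $\beta\mu(A)$. Summing over the cells and adding the bound of Step 1 proves (i).

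\paragraph{Step 3: Isolating a cell.}
Let $A$ be a cell with center $v$ and level $i$, and let $A'$ be another cell, of level $i'$. We claim that $\dist_i(A,A')>2r$. If $A$ was formed first, this holds because $N_{k+1}$ was removed. If $A'$ was formed first, then $\dist_{i'}(A,A')>2r$ for the same reason. In that case $i'\ge i$, so $\dist_i\ge\dist_{i'}$ and the claim follows.

Set $p_A(e)=\lfloor\beta m\,y(e)/\alpha_i\rfloor$ if $e$ has an endpoint in $B_i(v)$, and $p_A(e)=0$ otherwise. Then
\[
|p_A|\le\beta m\,\nu(B_i(v))/\alpha_i\le\beta m .
\]
Consider any path from $A$ to $A'$, and take its shortest prefix of $\ell_i$-length greater than $2r$. Each edge of this prefix starts within $\dist_i$-distance $2r$ of $A$, and hence in $B_i(v)$ by \eqref{eq:radius}. On these edges $1+p_A(e)\ge\ell_i(e)/2$, because $1+\lfloor x\rfloor\ge(1+x)/2$ for $x\ge0$. The path therefore has $(1+p_A)$-length greater than $r$. This proves (iii).

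\section{Proof of Lemma~\ref{lem:schedule}}
We use the following Chernoff bound: if a sum of independent $[0,1]$-valued variables has mean at most $a$, then it is at least $6a$ with probability at most $(e/6)^{6a}\le2^{-6a}$.

Let $\pi$ be optimal in \eqref{eq:lp}, and discard the clusters with $r>2\kappa$. Their total weight is at most $1/2$, so every vertex is still covered with weight at least $1/2$. For a remaining cluster $(F,r)$, let $\bar r$ be the power of two in $[r,2r)$. Independently for each coordinate $j$ and each such cluster, create the task $(j,F,\bar r,o)$ with probability $\min\{1,2\lambda\pi_{F,r}\}$, with $o$ uniform in $\{0,\dots,2\bar r-1\}$.

For (i), a given vertex is uncovered for a given coordinate with probability at most $e^{-\lambda}\le1/(4nd)$.

For (ii), each $\bar r/(4\kappa)$ lies in $[0,1]$, and the sum of these numbers over the tasks of one coordinate has mean at most $\lambda$. So (ii) fails for that coordinate with probability at most $2^{-6\lambda}$.

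For (iii), extend every task periodically backwards in time, which can only increase the loads. The whole schedule then has a period of at most $4n$ slots. A task whose tree contains $e$ uses a given direction of $e$ in a given slot with probability $1/(2\bar r)$. The expected number of words there is at most
\[
d\sum_{(F,r):\,e\in F}\frac{2\lambda\pi_{F,r}}{2r}\le\frac{\lambda d}m=\lambda b .
\]
This number reaches $6\lambda b$ with probability at most $2^{-6\lambda}$.

The total failure probability is at most $1/4+(d+4n^3)2^{-6\lambda}<1$, so a suitable list exists.

\section{Proof of Lemma~\ref{lem:error}}
Immediately after $v\in C$ executes step 2, we have $0\le z_{v,j}-\hat z_{v,j}<\delta$, regardless of earlier errors. At most $3rS\le6nS$ rounds pass before the first execution or between two executions. In each of them $z_{v,j}$ changes by at most $G$. Hence the integer computed in step 2 satisfies
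\[
|q|\le2+6nSG/\delta\le7n^2\sqrt d\,S .
\]
Every transmitted integer is a sum of at most $n$ of these, so its absolute value is at most $252\lambda^2n^3\sqrt d$. As $2^{3\lambda}\ge64n^3d^3$ and $\lambda\ge3$, this is less than $2^{6\lambda-1}$. The integer therefore fits in a word.

In each cycle, $\delta Q$ is the sum of the increments of $\hat z_{u,j}$ over $u\in C$. So at the end of a cycle, every $v\in C$ has $s_{v,j}=\sum_{u\in C}\hat z_{u,j}$. Each $\hat z_{u,j}$ is within $\delta$ of the value of $z_{u,j}$ at some moment of that cycle. The last cycle completed before round $t$ began no earlier than round $t-4rS$. Thus only gradients from round $t-4rS$ onwards can be missing, which gives the bound. If no cycle has been completed, then $s_{v,j}=0$ and $t\le4rS$, and the bound is immediate.

\section{Proof of Lemma~\ref{lem:kappa}}
\paragraph{Upper bounds.} The $n$ single vertices with $r=1$ show that $\kappa\le n$. We may therefore assume that the values of $r$ below are at most $n$. A breadth-first spanning tree with weight one and $r=\max\{D,\lceil m\rceil\}$ is feasible. In an edge-transitive graph, the image of this tree under a uniformly random automorphism contains each edge with probability $(n-1)/|E|\le2/\bar k$. Its distribution is feasible with $r=\max\{D,\lceil2m/\bar k\rceil\}$.

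\paragraph{Lower bounds.} Let $\pi$ be optimal, and fix a shortest path with $D+1$ vertices. A tree of depth at most $r$ contains at most $2r+1\le3r$ of them. Summing their covering constraints gives $D+1\le3\kappa$.

Next let $r_0=m/(8\bar k)$. If the clusters with $r\ge r_0$ have total weight at least $1/4$, then $\kappa\ge r_0/4$. Suppose they do not, and consider a vertex $v$ of degree at most $2\bar k$. By the edge constraints, the clusters with $r<r_0$ that contain an edge at $v$ have weight at most $2\bar kr_0/m=1/4$. So the clusters consisting of $v$ alone have weight at least $1/2$. There are at least $n/2$ such vertices, and hence $\kappa\ge n/4$.

\section{Proof of Corollaries~\ref{cor:minimax} and \ref{cor:examples}}
Corollary~\ref{cor:minimax} combines Theorems~\ref{thm:upper} and \ref{thm:lower} with the trivial bound $R_T(\uu)\le2GUT$.

For Corollary~\ref{cor:examples}, Lemma~\ref{lem:kappa} gives $\kappa=\Omega(\min\{n,D+m/\bar k\})$ on every graph. Its upper bounds match this when $\bar k=O(1)$ or the graph is edge-transitive. This covers (i), the hypercube, where $D=\bar k=\log_2n$, and the complete graph. For two joined cliques, $D\le3$ and $\bar k=\Theta(n)$, and covering each clique separately gives the matching upper bound.

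\end{document}
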